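# A SHORT PROOF OF WEAK CONVERGENCE FOR THE DOUBLE INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD WITH CONJUGATE GRADIENT DIRECTION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the weak convergence theorem of Zhang, Yu and Yao for their double inertial self-adaptive subgradient extragradient method with conjugate gradient direction. The hypotheses are theirs. The operator is quasi-monotone and Lipschitz continuous on a real Hilbert space. On the feasible set it has no zero and its norm is weakly sequentially lower semicontinuous. The Minty problem is solvable, and the relaxation and inertial parameters satisfy $0<2\tau<(1-\tau)(1-\theta)^2$. One descent inequality gives all the estimates, and weak cluster points are identified without case distinctions. The conjugate gradient parameters need only tend to zero, as the theorem asserts, whereas the original argument needs them to be summable.

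**Keywords:** variational inequality, quasi-monotone operator, subgradient extragradient method, double inertial steps, conjugate gradient direction

**MSC2020:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.$$
We write $S$ for the set of its solutions.

For monotone $L$-Lipschitz operators, the classical scheme is Korpelevich's extragradient method [8]:
$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=P_C(x_n-\lambda Fy_n),\qquad 0<\lambda<1/L.$$
The subgradient extragradient method of Censor et al. [4] makes the second projection explicit by enlarging $C$ to a half-space. Yao et al. [16] combined that method with two extrapolations and an adaptive step size. Quasi-monotone problems were treated by Liu and Yang [11] and, with double inertia, in [10, 14].

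Arzuka et al. [2, 3] replaced $-Fx_n$ in the first projection by the conjugate gradient-type direction
$$d_{n+1}=-Fx_n+\frac{\Gamma_n}{\max\{\|d_n\|,\psi\}}\,d_n.$$
The analysis in [3] assumes $\sum\Gamma_n<\infty$. Zhang, Yu and Yao [17] brought these ingredients together in Algorithm 3.1 below, and stated its weak convergence with only $\Gamma_n\to0$ required of $\{\Gamma_n\}$.

The proof in [17] is the only one of that theorem known to us. It derives boundedness, summability of the squared increments, convergence of distances and vanishing of the residuals in four successive arguments, one of which uses Maingé's lemma [12]. It then treats cluster points by two nested case distinctions. It also has a gap. An error term $\lambda_n\Gamma_n$ is discarded after inequality (19) of [17] because it tends to zero, but the subsequent steps need it to be summable.

In this paper we prove the theorem under the hypotheses of [17], namely Assumption 3.1, the parameter restriction (1), and $F\ne0$ on $C$. The main observation is that $d_{n+1}$ is a scalar multiple of $-Fw_n$, where $w_n$ is the extrapolated point, up to an error controlled by the increments of the iterates. The half-space inequality can be divided by this scalar, so no additive error accumulates. The four arguments above then reduce to a single inequality
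$$V_{n+1}\le V_n-cQ_n,$$
where $Q_n$ contains the residuals and the increment. Neither Maingé's lemma nor any other convergence result is quoted.

Several ingredients come from earlier work.

- Lemma 4.1 is due to Liu and Yang [11].
- The inertial part of $V_n$ goes back to Alvarez and Attouch [1], and its double inertial form appears in [5, 16, 17]. The general weak convergence theorem of Cortild and Peypouquet [5] allows summable errors, so it does not directly cover the present case.
- The limit of the distances is read off from a Lyapunov function as in [9].
- Dividing a momentum sum by its total weight is a familiar device [7], and unequal step sizes in the two projections occur in [6, 14].
- The perturbed test point in Lemma 4.3 comes from [11, 15]. We make the relevant inequality strict at every index, as in [14, Lemma 4.1].
- The final uniqueness argument is Opial's [13].

Our contribution is the treatment of the direction in Steps 1 and 2 of Lemma 4.2, and the resulting reduction of the analysis to one inequality.

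## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

**Definition 2.1.** *An operator $F:H\to H$ is called*

(i) *$L$-Lipschitz continuous, where $L>0$, if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$;*

(ii) *quasi-monotone if, for all $x,y\in H$, $\langle Fy,x-y\rangle>0$ implies $\langle Fx,x-y\rangle\ge0$.*

The set of Minty solutions is
$$S_D=\{q\in C:\langle Fx,x-q\rangle\ge0\ \text{ for all }x\in C\}.$$
If $F$ is continuous, then $S_D\subset S$: test with $q+t(x-q)$, divide by $t$ and let $t\downarrow0$.

We use the standard projection inequality and two elementary facts.

**Lemma 2.1.** *If $K\subset H$ is nonempty, closed and convex, then $\langle u-P_Ku,x-P_Ku\rangle\le0$ for all $u\in H$ and $x\in K$.*

**Lemma 2.2.** *For $f,g\in H$ and $t\in\mathbb R$,*
$$\|(1-t)f+tg\|^2=(1-t)\|f\|^2+t\|g\|^2-t(1-t)\|f-g\|^2.$$

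**Lemma 2.3.** *If $0\le\epsilon<1$ and $0\le t_n\le\epsilon t_{n-1}+M$ for all $n>N$, then $\{t_n\}$ is bounded.*

Lemma 2.2 follows by expanding both sides. For Lemma 2.3, induction gives $t_n\le\max\{t_N,M/(1-\epsilon)\}$ for $n\ge N$.

## 3. The Algorithm

The assumptions and the iteration are those of [17].

**Assumption 3.1.**

(A1) $C\subset H$ is nonempty, closed and convex.

(A2) $F:H\to H$ is quasi-monotone.

(A3) $F$ is $L$-Lipschitz continuous, and $\|Fz\|\le\liminf_n\|Fx_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.

(A4) $S_D\ne\emptyset$.

**Algorithm 3.1.** Fix $\mu\in(0,1)$, $\lambda_1,\psi>0$, $p,\theta\in[0,1]$ and $\tau$ with
$$0<2\tau<(1-\tau)(1-\theta)^2.\tag{1}$$
Take $\Gamma_n,\xi_n\in[0,1]$ with $\Gamma_n\to0$ and $\sum\xi_n<\infty$, and take $u_0,u_1,d_1\in H$. For $n\ge1$, compute
$$\begin{cases}
z_n=u_n+\theta(u_n-u_{n-1}),\qquad w_n=u_n+p(u_n-u_{n-1}),\\
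\beta_n=\Gamma_n/\max\{\|d_n\|,\psi\},\qquad d_{n+1}=-Fw_n+\beta_nd_n,\\
y_n=P_C(w_n+\lambda_nd_{n+1}),\\
T_n=\{v\in H:\langle w_n+\lambda_nd_{n+1}-y_n,v-y_n\rangle\le0\},\\
s_n=P_{T_n}(w_n-\lambda_nFy_n),\\
u_{n+1}=(1-\tau)z_n+\tau s_n.
\end{cases}\tag{2}$$
With $A_n=\|w_n-y_n\|^2+\|s_n-y_n\|^2$ and $I_n=\langle Fw_n-Fy_n,s_n-y_n\rangle$, set
$$\lambda_{n+1}=\begin{cases}\min\{\mu A_n/(2I_n),\ \lambda_n+\xi_n\},&\text{if }I_n>0,\\ \lambda_n+\xi_n,&\text{otherwise.}\end{cases}\tag{3}$$

**Remark 3.1.** The theorem in [17] inherits its parameter range from Lemma 4.2 there: $0<\tau<1/(1+\delta)$ and $0\le\theta<(\delta-\sqrt{2\delta})/\delta$ for some $\delta>2$. For $\tau>0$ and $0\le\theta<1$, this says that some $\delta$ satisfies
$$\frac{2}{(1-\theta)^2}<\delta<\frac{1-\tau}{\tau},$$
which is exactly (1). Some such restriction is necessary (Example 5.1).

**Remark 3.2.** We allow any initial direction, including $d_1=-Fu_0$. The convergence statement concerns the infinite sequence, so we omit the stopping test $w_n=y_n=u_n$ of [17]. Every nonterminating run of the algorithm in [17] is covered; see also Example 5.2.

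## 4. Convergence Analysis

Throughout this section, Assumption 3.1 holds and all sequences come from Algorithm 3.1. We put $v_n=u_n-u_{n-1}$. Note that $C\subset T_n$ by Lemma 2.1.

**Lemma 4.1.** *The sequence $\{\lambda_n\}$ has a finite positive limit, and $2\lambda_{n+1}I_n\le\mu A_n$ for all $n$.*

*Proof.* Lipschitz continuity gives $2I_n\le LA_n$. Hence $\lambda_{n+1}\ge\min\{\lambda_n,\mu/L\}$, and so $\lambda_n\ge\min\{\lambda_1,\mu/L\}>0$. The positive sequence $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing, so $\lambda_n$ converges. The last assertion is immediate from (3). □

**Lemma 4.2.** *For each $x\in S_D$, the sequence $\{\|u_n-x\|\}$ converges. Moreover, $v_n\to0$ and $w_n-y_n\to0$.*

*Proof.* **Step 1: the direction.** Define
$$a_0=1,\qquad a_n=1+\beta_na_{n-1},\qquad r_n=Fw_n+\frac{d_{n+1}}{a_n}\qquad(n\ge1).$$
Since $0\le\beta_n\le\Gamma_n/\psi\to0$, Lemma 2.3 shows that $\{a_n\}$ is bounded. Thus $1\le a_n\to1$. Put
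$$Q_n=A_n+\|v_n\|^2+\|r_n\|^2,\qquad R_n=Q_n+Q_{n-1}.$$
From now on $n\ge2$, and $o(R_n)$ denotes a number of modulus at most $\eta_nR_n$, where $\eta_n\to0$.

Substituting $d_n=a_{n-1}(r_{n-1}-Fw_{n-1})$ into $d_{n+1}=-Fw_n+\beta_nd_n$ gives
$$a_nr_n=(a_n-1)(r_{n-1}+Fw_n-Fw_{n-1}).$$
As $w_n-w_{n-1}=(1+p)v_n-pv_{n-1}$, it follows that
$$\|r_n\|\le(a_n-1)(1+3L)\sqrt{R_n}.\tag{4}$$

**Step 2: the projections.** Fix $x\in S_D$. Lemma 2.1 for $T_n$, followed by $\langle Fy_n,x-y_n\rangle\le0$, gives
$$\langle w_n-s_n,x-s_n\rangle\le\lambda_n\langle Fy_n,x-s_n\rangle\le\lambda_n\langle Fy_n,y_n-s_n\rangle.$$
Since $\|w_n-s_n\|^2=A_n-2\langle w_n-y_n,s_n-y_n\rangle$, we get
$$\begin{aligned}
\|s_n-x\|^2-\|w_n-x\|^2&=2\langle w_n-s_n,x-s_n\rangle-\|w_n-s_n\|^2\\
&\le-A_n+2\langle w_n-y_n-\lambda_nFy_n,s_n-y_n\rangle.
\end{aligned}$$
By the definition of $r_n$,
$$w_n-y_n-\lambda_nFy_n=\frac{w_n+\lambda_nd_{n+1}-y_n}{a_n}+\lambda_n(Fw_n-Fy_n)+\Big[\frac{a_n-1}{a_n}(w_n-y_n)-\lambda_nr_n\Big].$$
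Take the inner product of each term with $2(s_n-y_n)$.

- The first contribution is nonpositive, because $s_n\in T_n$.
- The second is $2\lambda_nI_n\le\mu(\lambda_n/\lambda_{n+1})A_n=\mu A_n+o(R_n)$, by Lemma 4.1.
- The third is $o(R_n)$, by (4), $a_n\to1$ and the boundedness of $\{\lambda_n\}$.

Therefore
$$\|s_n-x\|^2\le\|w_n-x\|^2-(1-\mu)A_n+o(R_n).\tag{5}$$

**Step 3: the descent inequality.** Put
$$\phi_n=\|u_n-x\|^2,\qquad\epsilon=(1-\tau)\theta+\tau p,\qquad b=\frac{(1-\tau)(1-\theta)}{\tau}.$$
Condition (1) gives $0\le\epsilon<1$ and $b(1-\theta)>2$. Since $\tau(s_n-z_n)=v_{n+1}-\theta v_n$, Lemma 2.2 yields
$$\begin{aligned}
\phi_{n+1}&=(1-\tau)\|z_n-x\|^2+\tau\|s_n-x\|^2-\tfrac{1-\tau}{\tau}\|v_{n+1}-\theta v_n\|^2,\\
\|u_n+tv_n-x\|^2&\le\phi_n+t(\phi_n-\phi_{n-1})+2\|v_n\|^2\qquad(t=\theta,p),\\
\|v_{n+1}-\theta v_n\|^2&\ge(1-\theta)\big(\|v_{n+1}\|^2-\theta\|v_n\|^2\big).
\end{aligned}$$
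For the last line, write $v_{n+1}-\theta v_n=(1-\theta)v_{n+1}+\theta(v_{n+1}-v_n)$. Insert (5) and the last two lines into the first. With $E_n=\phi_n-\epsilon\phi_{n-1}+b\|v_n\|^2$, the result is
$$E_{n+1}\le E_n-\big(b(1-\theta)-2\big)\|v_n\|^2-\tau(1-\mu)A_n+o(R_n).$$
Let $3c=\min\{b(1-\theta)-2,\ \tau(1-\mu)\}>0$. By (4) we have $\|r_n\|^2=o(R_n)$, so
$$E_{n+1}\le E_n-3cQ_n+o(R_n).$$
From some index $N$ on, the last term is at most $c(Q_n+Q_{n-1})$. Hence $V_n=E_n+cQ_{n-1}$ satisfies
$$V_{n+1}\le V_n-cQ_n,\quad\forall n\ge N.\tag{6}$$

**Step 4: the limits.** For $n\ge N$ we have $\phi_n-\epsilon\phi_{n-1}\le V_n\le V_N$. So $\{\phi_n\}$ is bounded by Lemma 2.3, and then $\{V_n\}$ is bounded below. By (6), $V_n$ converges and $Q_n\to0$. In particular, $v_n\to0$ and $w_n-y_n\to0$. Finally,
$$V_n-(1-\epsilon)\phi_n=\epsilon\langle v_n,u_n+u_{n-1}-2x\rangle+b\|v_n\|^2+cQ_{n-1}\to0,$$
so $\phi_n$ converges. □

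**Lemma 4.3.** *Every weak cluster point $q$ of $\{u_n\}$ lies in $C$. If $Fq\ne0$, then $q\in S_D$.*

*Proof.* Let $n$ run through a subsequence along which $u_n\rightharpoonup q$. By Lemma 4.2, $y_n-u_n=y_n-w_n+pv_n\to0$. Thus $y_n\rightharpoonup q$, and $q\in C$ because $C$ is weakly closed. Suppose $Fq\ne0$. By (A3), we may discard finitely many indices and assume $\inf_n\|Fy_n\|>0$.

Fix $x\in C$. The inclusion $x\in T_n$ reads $\langle Fy_n,x-y_n\rangle\ge\langle e_n,x-y_n\rangle$, where
$$e_n=\frac{w_n-y_n}{\lambda_n}+Fy_n-Fw_n+\beta_nd_n.$$
Here $e_n\to0$, by Lemmas 4.1 and 4.2, Lipschitz continuity and $\|\beta_nd_n\|\le\Gamma_n$. Define
$$x_n=x+\Big(\|e_n\|\,\|x-y_n\|+\frac1n\Big)\frac{Fy_n}{\|Fy_n\|^2}.$$
Then $x_n\to x$ and $\langle Fy_n,x_n-y_n\rangle\ge1/n>0$. Quasi-monotonicity gives $\langle Fx_n,x_n-y_n\rangle\ge0$. Since $Fx_n\to Fx$ in norm and $x_n-y_n\rightharpoonup x-q$, we obtain $\langle Fx,x-q\rangle\ge0$. Hence $q\in S_D$. □

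**Theorem 4.1** ([17, Theorem 4.1])**.** *Let Assumption 3.1 hold, and let $F$ have no zero in $C$. Then every sequence $\{u_n\}$ produced by Algorithm 3.1, with parameters satisfying (1), converges weakly to an element of $S_D\subset S$.*

*Proof.* By (A4) and Lemma 4.2, $\{u_n\}$ is bounded. By Lemma 4.3, all its weak cluster points lie in $S_D$. If $q$ and $q'$ are two of them, then
$$2\langle u_n,q-q'\rangle=\|u_n-q'\|^2-\|u_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges by Lemma 4.2. Computing the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. A bounded sequence in $H$ with only one weak cluster point converges weakly to it. □

**Remark 4.1.** In Step 3 we bounded $t(1+t)$ by $2$. If this coefficient is kept, the same proof works with (1) replaced by the weaker condition
$$0<\tau<1,\qquad(1-\tau)\theta(1+\theta)+\tau p(1+p)<\frac{1-\tau}{\tau}(1-\theta)^2.$$
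This is the condition of Cortild and Peypouquet [5] for constant parameters.

## 5. Examples

Two examples, computed exactly, illustrate Step 1 and explain Remarks 3.1 and 3.2. In both, Assumption 3.1 holds and $F$ has no zero in $C$.

**Example 5.1.** Let $H=\mathbb R^2$, $C=\mathbb R\times[0,\infty)$ and $F\equiv f=(0,1)$, so that $S_D=\mathbb R\times\{0\}$. Take $\psi=1$ and $d_1=-f$. Then $d_{n+1}=-a_nf$, and hence
$$\|\beta_nd_n\|=\Gamma_n,\qquad r_n=0.$$
The error estimated in [17] can therefore decay arbitrarily slowly, while the error used in Lemma 4.2 vanishes.

Now take $u_0=(0,0)$, $u_1=(1,0)$ and $\theta=p=1$, which violates (1). By induction, $T_n=C$, $y_n=s_n=w_n=z_n$ and $u_n=(n,0)$, for any $\tau$. So the theorem fails if the parameters are unrestricted.

**Example 5.2.** Let $H=\mathbb R$, $C=[0,1]$ and $Fx=x+\frac12$, so that $S=S_D=\{0\}$. Take $p=0$, $\psi=\Gamma_1=1$, $u_0=-\frac32$, $u_1=\frac12$ and $d_1=-Fu_0=1$. Then $d_2=0$ and $y_1=w_1=u_1=\frac12\notin S$. Thus the stopping test of [17] does not certify a solution. If the iteration is continued with parameters satisfying (1), it converges to $0$ by Theorem 4.1.

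## 6. Conclusion

Under Assumption 3.1, condition (1) and $F\ne0$ on $C$, weak convergence of the method of Zhang, Yu and Yao follows from the descent inequality (6) and one perturbation of the test point. Rescaling the conjugate gradient direction turns its error into a term that the descent inequality absorbs. This proves the theorem for every sequence $\Gamma_n\to0$ in $[0,1]$, summable or not.
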